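# SCOUT: Minimax-Optimal Decentralized Unlearning after Clients Have Left

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately a decentralized system can forget $m$ of its $n$ clients when $u$ other clients, whose contribution should be kept, can no longer be reached. Training may evaluate all gradients and Hessians at $K$ points and store everything. The reachable clients may retrain after the request. Let $\zeta$ bound the heterogeneity of the gradients. In high dimension, the best gradient norm compatible with certified unlearning is

$$\Theta\Big(\zeta\min\Big\{K^{-1/m},\frac un\Big\}\Big)\qquad\text{and}\qquad\Theta\Big(\frac un\cdot\frac{\zeta}{\sqrt{n(K^{1/m}-1)}}\Big).$$

The first rate is for smooth nonconvex losses with a sufficiently large initial gap. The second is for well-conditioned strongly convex losses. The bounds match up to constants when $m$ and $\log K$ exceed a multiple of the logarithm of the length of one training run, until $K$ approaches the number of possible requests. In particular, suppose a constant fraction of the clients has left. Then no certified method for nonconvex losses beats a single client training alone by more than a constant factor, unless its training cost is exponential in $m$. Both rates are attained by an exact method, SCOUT, under arbitrary connected dynamic topologies.

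## 1. Introduction

Unlearning is normally measured against retraining on the retained data. In a decentralized system this may be impossible, because some of the retained data belong to clients that have disconnected. Qiao et al. (2025) identify this as a central obstacle under dynamic topologies. Their algorithm PDUDT corrects each model using stored gradients and masks the remaining discrepancy with noise. Their analysis calibrates the noise, but does not determine how much accuracy any such method must lose.

Therefore, *we ask for the smallest error that any certified method can achieve from the training history together with the clients that are still present.* Three difficulties arise. **(1) The history is very informative.** It contains every client's gradients, so lower bounds from differential privacy do not apply. **(2) Training can anticipate requests.** It may prepare many models, each avoiding some clients. **(3) Stored information can be cleaned.** A method may combine contaminated gradients so that the forgotten clients' influence cancels. A lower bound must exclude every such combination, including nonlinear ones.

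*Table 1.* Comparison with related results.

| Work | Kept from training | Data access after the request | Result |
|---|---|---|---|
| Qiao et al. (2025) | Neighbors' gradients | None for the unlearning step | Certificate for one algorithm |
| Huang & Canonne (2023) | The model | None | Tight deletion capacity |
| Van Waerebeke et al. (2025) | The optimum | All retained data | Time bounds |
| Radić et al. (2026) | The model | Forgotten data | Memorization bounds |
| **This paper** | **The entire history** | **All reachable clients** | **Tight error in $K,m,u,n$** |

The contributions are as follows.

- For nonconvex losses, we prove an error floor of order $\zeta\min\{K^{-1/m},u/n\}$. At a fixed departure rate, it does not improve with the number of clients.
- We show that the exponential dependence on $m$ persists for strongly convex losses of condition number 2, even when all Hessians are stored.
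- We match both bounds with SCOUT (**S**ampled **CO**mmittees for **U**nlearning under dynamic **T**opologies). SCOUT is exact, while the lower bounds hold for every fixed privacy budget $\epsilon$. Approximate certificates thus bring no minimax advantage in this regime.

## 2. Related Work

### 2.1. Exact Unlearning

SISA (Bourtoule et al., 2021) and HDUS (Ye et al., 2024) isolate contributions so that they can be discarded. Tao et al. (2024) rely on partial retraining, and Nguyen & Pham (2026) study retraining with selected retained clients.

The ingredients of SCOUT are known. They are random subsets that avoid failures (Dinitz & Krauthgamer, 2011), flooding (Kuhn et al., 2010), and a gradient-corrected surrogate in the style of DANE (Shamir et al., 2014). The main new results are the lower bounds, which show that this combination is optimal.

### 2.2. Approximate Unlearning

Certified methods use further gradient steps (Neel et al., 2021), Newton corrections (Guo et al., 2020; Sekhari et al., 2021), or stored gradients (Zhang et al., 2023; Qiao et al., 2025). Wu et al. (2026) also give decentralized certificates. Beyond Table 1, lower bounds are known for statistical risk (Regehr et al., 2026) and for space (Cherapanamjeri et al., 2025). These results do not bound the error achievable from an arbitrary training history of a given length.

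Our constructions use hidden random directions and flat regions, following Woodworth & Srebro (2016) and Carmon et al. (2020). Tracing the data that an algorithm has used is an idea from adaptive data analysis (Hardt & Ullman, 2014), and related devices appear in generalization lower bounds (Amir et al., 2021). Lemma B.3 is a one-sided form of the exact recovery condition (Tropp, 2006). The trace–rank argument in Appendix E parallels quadrature lower bounds of Hinrichs et al. (2021). For covering bounds like the one behind Lemma B.2, see Zhang & Kileel (2023).

## 3. Decentralized Unlearning

### 3.1. Problem Setup

Client $i\in\mathcal V=\{1,\dots,n\}$ has a loss $f_i:\mathbb R^d\to\mathbb R$. We write $f_{\mathcal C}$ for the average loss of a set $\mathcal C$ of clients, and $f_{-S}=f_{\mathcal V\setminus S}$. A *scheme* is a randomized procedure with two phases.

**Training.** The scheme makes at most $K\ge1$ adaptive *probes*. A probe at $\theta$ returns the values, gradients and, where they exist, Hessians of all $n$ losses at $\theta$. Everything may be stored.

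**Unlearning.** A *request* is a pair of disjoint sets $(S,U)$ with $|S|\le m$ and $|U|\le u$. The clients in $S$ must be forgotten. The clients in $U$ are retained but have left. The others are the *survivors*. The scheme may probe the survivors' losses $Q$ more times, and then outputs $\hat\theta$. Its error is $\|\nabla f_{-S}(\hat\theta)\|$.

Communication, memory and computation are free in this model, so lower bounds apply under every topology. The case $u=n$ is unlearning from the history alone. Throughout, $m\ge1$, $n\ge32m$ and $1\le u\le n$. The letters $c,C$ denote positive absolute constants.

### 3.2. Algorithm Design

SCOUT has a leave-out probability $p$ and a tolerance $\gamma$. Here $L$ is the smoothness constant and $\mu$ is the strong convexity constant, when there is one.

**Algorithm 1: SCOUT**

1. Form $M=\lceil3p^{-m}\rceil$ committees. Every client joins every committee independently with probability $1-p$.
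2. For each nonempty committee $\mathcal C$, run gradient descent on $f_{\mathcal C}$ from $0$ with step $1/L$. Stop at a point $\theta_{\mathcal C}$ with $\|\nabla f_{\mathcal C}(\theta_{\mathcal C})\|\le\gamma$. Store this point and all clients' gradients there.
3. On request $(S,U)$, let $\mathcal C$ be the first committee disjoint from $S$. If there is none, or it is empty, output $0$.
4. *Nonconvex case.* If $u/n>p/2$, output $\theta_{\mathcal C}$. Otherwise, train from $0$ on the survivors to tolerance $\gamma$.
5. *Strongly convex case.* By gradient descent, find and output a point with $\|\nabla\tilde f\|\le\gamma$, where
$$\tilde f(\theta)=\frac1{n-|S|}\Big[\sum_{i\notin S\cup U}f_i(\theta)+\sum_{i\in U}\Big(\langle\nabla f_i(\theta_{\mathcal C}),\theta-\theta_{\mathcal C}\rangle+\frac\mu2\|\theta-\theta_{\mathcal C}\|^2\Big)\Big].$$

Suppose that the clients present in each round form a connected graph. Flooding then delivers all gradients to all of them within $n-1$ rounds, however the graph changes. Every client therefore computes the same iterates, and these do not depend on the topology.

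## 4. Theoretical Guarantee

We first state the definitions and assumptions. An instance $(f_1,\dots,f_n)$ is *admissible* if it satisfies the assumptions of the theorem in question.

**Definition 4.1 (Certified unlearning).** A scheme is $(\epsilon,\beta)$-*certified* if the following holds for every request and any two admissible instances that agree outside $S$. Their outputs $\hat\theta,\hat\theta'$ satisfy $\Pr(\hat\theta\in\mathcal E)\le e^\epsilon\Pr(\hat\theta'\in\mathcal E)+\beta$ for all measurable $\mathcal E$.

This is the form used by Van Waerebeke et al. (2025). If the output is $(\epsilon,\beta)$-indistinguishable from any reference computed from the retained losses, as in PDUDT, then the scheme is $(2\epsilon,(1+e^\epsilon)\beta)$-certified.

**Definition 4.2 (Accuracy).** A scheme is $\alpha$-*accurate* if, for every admissible instance and every request, its error is at most $\alpha$ with probability at least $3/4$.

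**Assumption 4.3 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.4 (Bounded heterogeneity).** $\|\nabla f_i(\theta)-\nabla f_j(\theta)\|\le\zeta$ for all $i,j,\theta$.

**Assumption 4.5 (Initial gap).** $f_i(0)-\inf f_i\le\Delta$ for all $i$.

**Assumption 4.6 (Strong convexity).** Every $f_i$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.

Let $T$ bound the number of probes in one gradient descent run with tolerance $\gamma$. The standard analysis gives $T=\lceil2L\Delta/\gamma^2\rceil$ in general, and $T=O(\kappa\ln(2+L\Delta/\gamma^2))$ under Assumption 4.6.

### 4.1. Unlearning Performance

**Theorem 4.7.** *Let $0<p\le4^{-1/m}$. SCOUT is $(0,0)$-certified and makes at most $\lceil3p^{-m}\rceil T$ training probes. Under Assumptions 4.3–4.5 it is $\alpha$-accurate with*
$$\alpha=20\,\zeta\min\{p,u/n\}+\gamma.$$
*Under Assumptions 4.3–4.6 it is $\alpha$-accurate with*
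$$\alpha=C\kappa^2\Big(\frac un\,\zeta\sqrt{\frac p{n(1-p)}}+\gamma\Big).$$

### 4.2. Optimality Analysis

In the next two theorems, $\epsilon\ge0$ and $Q$ are arbitrary, $\beta\le1/4$, and $d$ is even. We set
$$p=(4K)^{-1/m}\qquad\text{and assume}\qquad p\ge4m/n.\tag{1}$$
Some restriction like (1) is necessary, since $(en/m)^mT$ probes suffice to train a model for every possible $S$.

**Theorem 4.8 (Nonconvex losses).** *Let $\Psi=\min\{p,u/n\}$. Suppose $L\Delta\ge\Psi\zeta^2n\ln n$ and $d\ge n^C(1+\epsilon+\ln(K+Q))$. Under Assumptions 4.3–4.5, every $(\epsilon,\beta)$-certified, $\alpha$-accurate scheme has*
$$\alpha\ge c\,\zeta\min\{p,u/n\}.$$

The hard losses create a descent path on which each advance uses up a client. A stationary point must have used all but about $pn$ clients, and its coordinates reveal which ones. It must also contain a random key that is specific to this set of clients and is held only by those who leave. Training can collect at most $K$ keys.

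**Theorem 4.9 (Strongly convex losses).** *Suppose $L\ge2\mu$, $\Delta\ge\zeta^2/\mu$ and $d\ge Cn^{10}K^2(1+\epsilon)$. Under Assumptions 4.3–4.6, every $(\epsilon,\beta)$-certified, $\alpha$-accurate scheme has*
$$\alpha\ge c\,\frac un\,\zeta\sqrt{\frac p{n(1-p)}}.$$

Here there is a single key. Every observation of it carries a faint watermark that records which clients contributed to the probe. The watermark is a rank-one projector, and the coefficient of the key is proportional to its trace. A matrix of low rank and nonzero trace cannot be very small, so the watermark cannot be cancelled while the key is kept.

**Corollary 4.10.** *Take $\gamma=\zeta/n^2$ in the definition of $T$. Suppose $m\ge\ln T$ and $16T^2\le K\le\frac14(n/4m)^m$, and let $Q$ be large enough to run SCOUT. Under the conditions of Theorem 4.8, the minimax error of certified schemes is*
$$\Theta\big(\zeta\min\{K^{-1/m},u/n\}\big).$$
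*Under the conditions of Theorem 4.9 with $\kappa=O(1)$, it is*
$$\Theta\Big(\frac un\cdot\frac\zeta{\sqrt{n(K^{1/m}-1)}}\Big).$$

### 4.3. Discussion

**Source of the floor.** Without a certificate, the original model already has error at most $\zeta m/n+\gamma$. Without departures, retraining has error $\gamma$. With both constraints, the nonconvex error is $\Omega(\zeta)$ whenever $u=\Omega(n)$ and $m\ge\log_2(4K)$. A retained client that trains alone achieves $\zeta+\gamma$.

**History and retraining.** For nonconvex losses, combining the history with the survivors is no better than using the better of the two. For strongly convex losses, the two gains multiply.

**Existing methods.** With exact local gradients, $t_1$ rounds of PDUDT use at most $nt_1$ probes. Theorem 4.8 therefore applies to any extension of its unlearning step to $m\ge\log_2(4nt_1)$ clients, whatever weights and noise are chosen. It applies even if only the average model is certified. Theorem 4.9 shows that stored Hessians do not help without a further assumption, such as the Hessian Lipschitz bound used in analyses of Newton corrections.

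**Scope.** The results are worst-case over both losses and departures. For $m<\ln T$, the training budgets in the upper and lower bounds differ by a factor $O(T)$. In particular, a single deletion can be handled at polynomial cost. Theorem 4.9 needs dimension polynomial in $K$, whereas Theorem 4.8 needs only logarithmic dependence on $K$.

## 5. Conclusion

We determined the minimax error of certified unlearning when some retained clients cannot be recalled. In high dimension, a training history is worth about as much as a collection of models trained on random committees. Random departures and the sharp dependence on $\kappa$ remain open.

## A. Notation Table

| Notation | Description |
|---|---|
| $\theta=(y,x)$ | The model in the lower bounds, with $y,x\in\mathbb R^D$ and $D=d/2$ |
| $y_i=\langle e_i,y\rangle$ | Coordinates along uniformly random orthonormal vectors $e_i$ |
| $W$ | A fixed set of $u$ clients; the lower bounds use $U=W\setminus S$ |
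| $\mathbf f^S$ | The instance $\mathbf f$ with every $f_i$, $i\in S$, replaced by $f_{-S}$ |
| $\chi$ | A fixed smooth nonincreasing function, equal to $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$ |

## B. Auxiliary Results

We use four elementary facts.

- If $\mathbf f$ is admissible, then so is $\mathbf f^S$, because the assumptions are preserved by averaging.
- No survivor belongs to $W$. If each client lies in $S$ with probability at most $1/32$, Markov's inequality gives $\Pr(|U|<u/2)\le1/16$.
- Replacing $f(\theta)$ by $a\ell f(\theta/\ell)$ multiplies gradients by $a$, curvature by $a/\ell$, and gaps by $a\ell$.
- If $v$ is uniform on the unit sphere of a subspace of dimension at least $D/2$, and $\|x\|\le R$, then
$$\Pr(|\langle v,x\rangle|\ge s)\le2e^{-Ds^2/(4R^2)}.\tag{2}$$

Gaussian concentration and the inequalities of Dudley and Chevet are used as in Vershynin (2018). On an inadmissible instance, a scheme is simply run with its probe budgets enforced.

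**Lemma B.1.** *Let an instance $\mathbf f$, a request $(S,U)$ and a set $\mathcal E\subseteq\mathbb R^d$ be jointly random and independent of the scheme's coins. Suppose that:*

*(i) in the run on $\mathbf f$, the event "$\mathbf f$ is inadmissible, or $\hat\theta$ has error at most $\alpha$ and lies outside $\mathcal E$" has probability at most $3/8$;*

*(ii) in the run on $\mathbf f^S$, $\Pr(\hat\theta\in\mathcal E)\le e^{-\epsilon}/16$.*

*Then the scheme is not both $\alpha$-accurate and $(\epsilon,1/4)$-certified.*

*Proof.* Accuracy and (i) give $\Pr(\mathbf f\text{ admissible},\ \hat\theta\in\mathcal E)\ge3/4-3/8=3/8$. Averaging the certificate over admissible $\mathbf f$ and using (ii) bounds the same probability by $1/16+1/4<3/8$. ∎

**Lemma B.2.** *Let $\mathcal T$ be the set of unit-norm tensors in $(\mathbb R^2)^{\otimes q}$ that are sums of at most $r$ product tensors. For a standard Gaussian tensor $G$, we have $\mathbb E\sup_{X\in\mathcal T}\langle G,X\rangle\le Cq\sqrt r$.*

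*Proof.* The quantity $\langle G,X\rangle$ is a polynomial of degree $q+1$ in $G$ and the $2qr$ parameters of $X$. A class defined by one polynomial inequality of degree $q+1$ with $N$ parameters has VC dimension $O(N\log(2q))$ (Goldberg & Jerrum, 1995). So the halfspaces $\{G:\langle G,X\rangle>0\}$, $X\in\mathcal T$, have VC dimension $V\le Cq^2r$.

Under any probability measure, such a class has at most $(C/t)^V$ members with pairwise symmetric differences of measure at least $t$ (Haussler, 1995). For two of our halfspaces, the Gaussian measure of the symmetric difference is $\angle(X,X')/\pi\ge\|X-X'\|/\pi$. Thus $\mathcal T$ has $t$-covering number at most $(C/t)^V$. Dudley's entropy integral gives the bound $C\sqrt V$. ∎

**Lemma B.3 (Tracing).** *Let $B'\subseteq B\subseteq\mathcal V$ and $\rho>0$. Let*
$$\Pi=\{(a,z)\in\mathbb R\times\mathbb R^B:\ a+\rho z_i\le\tau\text{ for all }i\in B\},$$
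*and let $\Pi'$ keep only the constraints with $i\in B'$. Suppose that*
$$\rho^{-1}\sum_{i\in B'}z_i\ge a-\tau+1\qquad\text{and}\qquad z_i\le\frac\rho{n+\rho^2}\quad(i\in B\setminus B').$$
*Then $\operatorname{dist}((a,z),\Pi)=\operatorname{dist}((a,z),\Pi')\ge a-\tau$.*

*Proof.* The projection of $(a,z)$ onto $\Pi'$ has the form $(a-\bar\lambda,\,z-\rho\lambda)$, where $\lambda\ge0$ is supported on $B'$ and $\bar\lambda=\sum_i\lambda_i$. Summing its constraints over $B'$ and using the first hypothesis gives
$$|B'|(a-\bar\lambda-\tau)+\rho^2(a-\tau+1-\bar\lambda)\le0.$$
Hence $a-\bar\lambda-\tau\le-\rho^2/(n+\rho^2)$. By the second hypothesis, the projection also satisfies the omitted constraints, so the two distances agree. They are at least $\bar\lambda\ge a-\tau$. ∎

## C. Proof of Theorem 4.7

The committees are independent of the losses. Given the committees, the output depends only on losses outside $S$. This proves the certificate, and it holds jointly for all survivors because they share one output. The probe count is immediate.

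Put $n_S=n-|S|\ge31m$. A committee disjoint from $S$ exists except with probability $e^{-3}<0.05$. The first such committee $\mathcal C$ contains each retained client independently with probability $1-p$. By concavity, $1-p\ge1-4^{-1/m}\ge3/(4m)$. A Chernoff bound then gives $|\mathcal C|\ge(1-p)n_S/2$, except with probability $e^{-93/32}<0.06$.

**Nonconvex case.** For any nonempty $\mathcal C'\subseteq\mathcal V\setminus S$, Assumption 4.4 gives
$$\|\nabla f_{\mathcal C'}-\nabla f_{-S}\|\le\zeta\,(1-|\mathcal C'|/n_S)$$
at every point. If $u/n\le p/2$, survivors exist, and training on them has error at most $2\zeta u/n+\gamma$. Otherwise, Markov's inequality gives $1-|\mathcal C|/n_S\le10p\le20\min\{p,u/n\}$, except with probability $0.1$.

**Strongly convex case.** Let $\theta^*$ minimize $f_{-S}$. The retained gradients at $\theta^*$ sum to zero and have norm at most $\zeta$. Therefore
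$$\mathbb E\Big\|\sum_{i\in\mathcal C}\nabla f_i(\theta^*)\Big\|^2\le p(1-p)\,n_S\,\zeta^2.$$
Except with a further probability $0.1$, it follows that $\|\nabla f_{\mathcal C}(\theta^*)\|\le C\zeta\sqrt{p/(n(1-p))}$. Next,
$$\|\nabla f_{-S}(\theta_{\mathcal C})\|\le L\|\theta_{\mathcal C}-\theta^*\|\le\kappa\big(\gamma+\|\nabla f_{\mathcal C}(\theta^*)\|\big).$$
The surrogate $\tilde f$ is $\mu$-strongly convex and has the same gradient as $f_{-S}$ at $\theta_{\mathcal C}$. So $\|\hat\theta-\theta_{\mathcal C}\|\le(\gamma+\|\nabla f_{-S}(\theta_{\mathcal C})\|)/\mu$. Finally, $\theta\mapsto\nabla f_i(\theta)-\mu\theta$ is $L$-Lipschitz, so
$$\|\nabla f_{-S}(\hat\theta)\|\le\gamma+\frac{u}{n_S}L\|\hat\theta-\theta_{\mathcal C}\|.$$
Combining these bounds proves the claim. In both cases the failure probability is below $1/4$. ∎

## D. Proof of Theorem 4.8

Put $k=\lceil np\rceil-1$. By (1), we have $k\ge np/2\ge2m$, $k<n$ and $K(k/n)^m<1/4$. Let $S$ be a uniformly random $m$-subset of $\mathcal V$, independent of the instance.

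### D.1. Construction

Choose large absolute constants $C_1,C_2,C_3$, in this order. Let $J$ be the least positive integer with $2^J\ge C_1n\sqrt J$, so that $J=O(\ln n)$. Put $b=C_1\sqrt J$ and $\rho_j=2^j$. Then $\rho_J\ge nb$.

**Corners.** Let $Z=[-1/n,1/n]\cup[b,\infty)$ and $\psi(t)=\int_0^t\operatorname{dist}(s,Z)\,ds$. For $A\subseteq\mathcal V$, write $B=\mathcal V\setminus A$. Let $D_A(y)$ be the distance from $(y_1,\dots,y_n)$ to the convex set
$$\{y_i\ge b\text{ for }i\in A,\quad|y_i|\le1/n\text{ for }i\in B\}.$$
The gradient of $\sum_i\psi(y_i)$ has norm $\min_AD_A$. We say that a point *visits* the corner $A$ if $D_A\le b/4$. The regions visiting different corners are at positive distance from each other. Put $\chi_A=\chi(16D_A^2/b^2)$, and call $A$ *terminal* if $|B|\le k$.

Fix smooth functions $\omega,\varphi$ whose derivatives have compact support and take values in $[0,1]$, such that:

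- $\omega(0)=0$, and $\omega'=1$ on $[-500,500]$;
- $\varphi=0$ on $(-\infty,\frac12]$, and $\varphi'=1$ on $[1,500]$.

**Terminal corners.** For each terminal $A$, draw an independent uniform unit vector $v_A\in\mathbb R^D$, called its key. Set
$$G_{A,i}=\mathbf 1[i\in W]\,\frac nu\,\omega(\langle v_A,x\rangle).$$

**Other corners.** For each nonterminal $A$, draw an independent uniform orthonormal family $\{v_j,w_{j,i}:0\le j\le J,\ i\in B\}$ in $\mathbb R^D$. We suppress its dependence on $A$. Put
$$a_j=\langle v_j,x\rangle,\qquad z_{j,i}=\langle w_{j,i},x\rangle,\qquad\xi_j=(a_j,z_j).$$
The *tokens* of client $i$ are the vectors $t_{j,i}=v_j+\rho_jw_{j,i}$. Let $\Pi_j(\tau)$ be the polyhedron of Lemma B.3 with $\rho=\rho_j$. Define
$$q_j=\operatorname{dist}(-\xi_j,\Pi_j(2)),$$
$$s_j=\operatorname{dist}\big((a_j+a_{j+1},\,z_j+2z_{j+1}),\,\Pi_j(15)\big)\quad(j<J),$$
$$s_J=\operatorname{dist}\big((a_J,\,z_J+y_B),\,\Pi_J(15)\big),$$
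where $y_B=(y_i)_{i\in B}$. Set
$$G_{A,i}=\mathbf 1[i\in B]\,\frac n{|B|}\,\omega(\langle t_{0,i},x\rangle)+\sum_{j<J}\chi(q_{j+1})\varphi(s_j)+\varphi(s_J).$$

**Losses.** Let $R=C_3nb^2$. Let $h$ be a smooth radial map into the ball of radius $2R$ that is the identity on the ball of radius $R$, with $\|Dh\|\le1$ and $\|D^2h\|\le C/R$. Define
$$f_i^0=\frac{\|x\|^2}{80}-\sum_{l=1}^n\psi(y_l)-\sum_A\chi_AG_{A,i},\qquad f_i(\theta)=f_i^0(h(\theta))+C_2(\|\theta\|-R/2)_+^2.$$
Let $F^0$ be the average of $f_i^0$ over $i\notin S$. At every corner, the $\omega$-terms of $F^0$ have total weight at most $2$. The weight is at least $1/2$ at nonterminal corners, because $|B|>2m$. It is also at least $1/2$ at terminal corners when $|U|\ge u/2$.

### D.2. Regularity

Put $\Lambda=n/k+n/u$. The distance to a convex set has a Lipschitz gradient wherever it is at least $1/2$, and the squared distance has a $2$-Lipschitz gradient everywhere. So each term $\chi(q_{j+1})\varphi(s_j)$, and also $\varphi(s_J)$, has value, gradient and smoothness constant $O(1)$.

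Each block $\xi_j$ occurs in at most two of these terms. Their sum therefore has value $O(J)$, gradient $O(\sqrt J)$ and smoothness constant $O(1)$. The factor $\chi_A$ has gradient $O(1/b)$ and smoothness constant $O(1/b^2)$, and these factors have disjoint supports. Hence $f_i^0$ is $C\Lambda$-smooth and $F^0$ is $C$-smooth.

Both functions have gradient $O(1)$ at the origin, so composition with $h$ preserves these smoothness bounds up to a constant. Clients differ only in their $\omega$-terms. Also $f_i(0)=0$ and $\psi\le b^2$. Thus the instance has
$$\text{smoothness}\le C\Lambda,\qquad\text{heterogeneity}\le C\Lambda,\qquad\text{gap}\le Cn\ln n.\tag{3}$$

### D.3. Stationary Points

**Lemma D.1.** *Suppose $|U|\ge u/2$ and $\|\nabla f_{-S}(\theta)\|\le1/400$. Then $\|\theta\|\le R$, the point $\theta$ visits a terminal corner $A$, and $\langle v_A,x\rangle\ge1$.*

*Proof.* **Step 1: removing the outer penalty.** We have $\|\nabla(F^0\circ h)\|\le CR$ everywhere. For large $C_2$, this excludes $\|\theta\|\ge R$.

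We also have $\langle\nabla F^0(\theta),\theta\rangle\ge-Cnb^2$. Indeed, the $\psi$-terms contribute at least $-nb^2$. The corner term has gradient $O(b)$, so the $x$-part contributes at least $\|x\|^2/40-Cb\|x\|\ge-Cb^2$. The $y$-gradient of the corner term involves only coordinates with $|y_i|\le b$, so it contributes at least $-Cb^2\sqrt n$.

For large $C_3$, the radial derivative of $F^0$ is therefore at least $-1/400$ when $\|\theta\|\ge R/2$. Hence the penalty has gradient at most $1/200$ at $\theta$, and $\|\nabla F^0(\theta)\|\le0.01$.

**Step 2: locating a corner.** If $\theta$ visits no corner, then $\|\nabla_yF^0\|>b/4$. So $\theta$ visits some $A$. If $D_A^2\ge b^2/32$, then
$$\|\nabla_yF^0\|\ge b/6-CJ/b-1>1$$
for large $C_1$. The three terms come from $\psi$, from $\nabla\chi_A$ and from $\varphi(s_J)$, respectively. Hence $\chi_A=1$ near $\theta$. It follows that $D_A\le1.01$ and $\|y_B\|\le2$.

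If $A$ is terminal, then $x/40$ is within $0.01$ of $w\,\omega'(\langle v_A,x\rangle)v_A$ for some $w\in[\frac12,2]$. So $\|x\|\le81$, the derivative $\omega'$ equals $1$, and $\langle v_A,x\rangle\ge19$. It remains to exclude nonterminal $A$.

**Step 3: all gradient terms lie in cones.** Let $\mathcal K_j$ be the cone generated by the tokens $t_{j,i}$, $i\in B$. In block coordinates,
$$\mathcal K_j=\{(\bar\lambda,\rho_j\lambda):\lambda\ge0\},\qquad\bar\lambda=\textstyle\sum_i\lambda_i.$$
Any two elements of $\mathcal K_j$ have nonnegative inner product. Outside $\Pi_j(\tau)$, the gradient of the distance to $\Pi_j(\tau)$ is a unit vector $(\bar\lambda,\rho_j\lambda)\in\mathcal K_j$. Consequently, whenever $s_j>0$:

- $\nabla_{\xi_j}s_j$ is a unit vector in $\mathcal K_j$;
- for $j<J$, the vector $\nabla_{\xi_{j+1}}s_j=(\bar\lambda,2\rho_j\lambda)$ lies in $\mathcal K_{j+1}$ and has norm in $[1,2]$;
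- for $j=J$, the vector $\nabla_{y_B}s_J=\rho_J\lambda$ is nonnegative and has norm at least $1/\sqrt2$, since $\bar\lambda^2\le n\|\lambda\|^2\le\rho_J^2\|\lambda\|^2$.

Since $\chi'\le0$, the gradient of $\chi(q_j)$ also lies in $\mathcal K_j$.

Let $g_j$ be the $\xi_j$-gradient of the retained average of $G_{A,i}$. Then $g_j\in\mathcal K_j$ and $\|\xi_j-40g_j\|\le0.4$. Because $-40g_j\in\Pi_j(2)$, we get $q_j\le0.4$. So every factor $\chi(q_j)$ equals $1$ near $\theta$. This gives $\|g_j\|\le4$ and $\|\xi_j\|\le161$. All arguments of $\omega$ and $\varphi$ thus have absolute value below $500$. In particular, every $\omega'$ equals $1$, so $\|g_0\|\ge1/2$.

**Step 4: propagation.** Suppose $\|g_j\|\ge1/2$, and write $\nu=g_j/\|g_j\|=(\bar\lambda,\rho_j\lambda)$. On $\Pi_j(15)$, the functional $\langle\nu,\cdot\rangle$ is at most $15\bar\lambda\le15$. On the other hand, $\langle\nu,\xi_j\rangle\ge19.6$.

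For $j<J$, the rest of the argument of $s_j$ contributes $\langle(\bar\lambda,2\rho_j\lambda),\xi_{j+1}\rangle\ge-0.8$ to this functional. For $j=J$, it contributes at least $-\|y_B\|\ge-2$. Hence $s_j\ge1$ and $\varphi'(s_j)=1$.

For $j<J$, it follows that $g_{j+1}$ is a sum of elements of $\mathcal K_{j+1}$, one of which has norm at least $1$. So $\|g_{j+1}\|\ge1$. By induction, $\varphi'(s_J)=1$. Then $-\nabla_{y_B}F^0$ is the sum of the nonnegative vectors $(\psi'(y_i))_{i\in B}$ and $\nabla_{y_B}s_J$. Its norm is at least $1/\sqrt2$, which contradicts Step 1. ∎

We now apply Lemma B.1 with $\alpha=1/400$ and
$$\mathcal E=\{\theta:\ \|\theta\|\le R\text{ and }y_i\ge1\text{ for some }i\in S\}.$$

### D.4. The Run on $\mathbf f$

After $h$ is applied, the training probes visit at most $K$ terminal corners. These are independent of $S$, and each is disjoint from $S$ with probability at most $(k/n)^m$. So, except with probability $1/4+1/16$, the set $S$ meets all of them and $|U|\ge u/2$.

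On this event, consider an output outside $\mathcal E$ with error at most $1/400$. By Lemma D.1, it visits a terminal corner $A$ and has $\langle v_A,\hat x\rangle\ge1$. Since it lies outside $\mathcal E$, we have $A\cap S=\emptyset$. So training did not visit $A$.

For each terminal $A$, let $E_A$ be the event that training does not visit $A$, while the output has norm at most $R$ and visits $A$. These events are disjoint. The survivors' losses contain no keys. Hence $E_A$, and the output on $E_A$, are the same as in the run with the terms $G_{A,i}$ removed. That run is independent of $v_A$. By (2),
$$\sum_A\Pr\big(E_A,\ \langle v_A,\hat x\rangle\ge1\big)\le2e^{-D/(4R^2)}\le1/16.$$
This proves (i).

### D.5. The Run on $\mathbf f^S$

Condition on $S$. Define a *censored* version of $\mathbf f^S$ by setting $y_i=0$ for $i\in S$ in the functions $f_l^0$, and by dropping the constraints indexed by $S$ from every polyhedron.

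The distance from a point to a fixed polyhedron depends only on the values of the defining linear forms at that point. For $s_j$ with $j<J$, these values are $\langle t_{j,i}+t_{j+1,i},x\rangle$. For $s_J$, they are $\langle t_{J,i},x\rangle+\rho_Jy_i$. For $q_j$, they are $-\langle t_{j,i},x\rangle$. So the censored instance depends only on the vectors $e_i$ and the tokens with $i\notin S$. Call these vectors *known*.

Put $\eta=\frac13\min_j\rho_j/(n+\rho_j^2)$, so that $n^{-C}\le\eta<1/n$. Call a point *regular* if $|y_i|<\eta$ for all $i\in S$ and, in case it visits a nonterminal corner, that corner satisfies
$$|z_{j,i}|<\eta\quad(i\in S),\qquad\Big|a_j-\rho_j^{-1}\sum_{i\in B'}z_{j,i}\Big|<1\tag{4}$$
for all $j$. Here $B'=B\setminus S$. Note that $S\subseteq B$ for a corner visited by such a point. The regular points form an open set.

**The true and censored functions agree at regular points.** The functions $\psi(y_i)$ and $\chi_A$ are unchanged, because $\eta<1/n$. For the distances we use Lemma B.3. Its second hypothesis holds by the choice of $\eta$. We check its first hypothesis in each case.

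- For $q_j$, it follows from (4) with $\tau=2$. The lemma also gives $q_j\ge-a_j-2$.
- For $s_j$ with $j<J$, only the case $\chi(q_{j+1})\ne0$ matters. Then $a_{j+1}>-3$, and
$$\rho_j^{-1}\sum_{i\in B'}(z_{j,i}+2z_{j+1,i})\ge a_j+4a_{j+1}-5\ge(a_j+a_{j+1})-14.$$
- For $s_J$, we have $\|y_B\|_1\le\sqrt n\,b/4+1\le\rho_J$. So $\rho_J^{-1}\sum_{i\in B'}(z_{J,i}+y_i)\ge a_J-2$.

**The censored run stays regular.** Condition on the known vectors and the scheme's coins. This fixes the censored run. After $h$ is applied, its probes and output form at most $K+Q+1$ points of norm at most $2R$.

With the coordinates in $S$ set to zero, each of these points visits at most one corner. If $|y_i|<\eta$ for all $i\in S$, this is also the corner it truly visits. Regularity of the point then concerns its inner products with
$$e_i\ \ (i\in S),\qquad w_{j,i}\ \ (i\in S),\qquad v_j-\rho_j^{-1}\sum_{i\in B'}w_{j,i}.$$
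Each of these vectors is orthogonal to the known vectors from its own orthonormal family. It is therefore conditionally uniform on a sphere in a subspace of dimension at least $D/2$. The last vector has norm at most $\sqrt{n+1}\le1/\eta$. By (2), some point is irregular with probability at most
$$2(K+Q+1)(J+2)(n+1)\,e^{-D\eta^2/(16R^2)}\le e^{-\epsilon}/16.$$
Otherwise, induction over the probes shows that the true run equals the censored run. Its output then lies outside $\mathcal E$. This proves (ii).

### D.6. Scaling

We have $\Lambda\le3/\Psi$. Rescale with $a=c\zeta\Psi$ and $\ell=Ca\Lambda/L$. By (3), for small $c$ the instance is $L$-smooth, has heterogeneity at most $\zeta$, and has gap at most
$$Cc^2\,\Psi\zeta^2\,n\ln n/L\le\Delta.$$
It is therefore admissible, and Lemma B.1 excludes accuracy $a/400$. ∎

## E. Proof of Theorem 4.9

### E.1. Construction

Put
$$m'=\min\{m,\lceil\log_24K\rceil\},\qquad g=\lfloor m/m'\rfloor,\qquad n'=\lfloor n/g\rfloor,$$
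$$p'=(4K)^{-1/m'},\qquad k=\lceil n'p'\rceil-1.$$
Then $n'\ge32m'$. If $m'=m$, then $g=1$ and $p'=p\le2^{-2/3}$. Otherwise, $p'\ge1/2$ and $g\ge m/(3\log_24K)$, while $p/(1-p)\le m/\ln4K$. In both cases,
$$2m'\le k<n',\qquad K(k/n')^{m'}<\frac14,\qquad\frac{g^2k}{n^2}\ge\frac{gp'}{4n}\ge\frac{c\,p}{n(1-p)}.\tag{5}$$

Form $n'$ disjoint groups of $g$ clients each. Let $S'$ be a uniformly random set of $m'$ groups, and let $S$ be their union. Group $j$ has the hidden direction $e_j$. Put $b_i=4(n/g)e_j$ if client $i$ is in group $j$, and $b_i=0$ if it is in no group.

Fix smooth functions $\sigma,\vartheta$ such that:

- $\sigma=1$ on $(-\infty,2]$, and $\sigma=0$ on $[3,\infty)$;
- $\vartheta=0$ on $(-\infty,1]$, and $\vartheta=\pi/2$ on $[2,\infty)$.

Define
$$N(y)=\sum_{j=1}^{n'}\sigma(y_j)^2,\qquad\phi(y)=\bigotimes_{j=1}^{n'}\big(\cos\vartheta(y_j),\sin\vartheta(y_j)\big),\qquad\Phi(y)=\phi(y)\phi(y)^\top.$$
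We identify $2^{n'}\times2^{n'}$ matrices with tensors in $(\mathbb R^2)^{\otimes2n'}$, using the Frobenius norm. A product tensor is then a matrix of rank at most one.

Let $\Gamma:\mathbb R\oplus\mathbb R^{2^{n'}\times2^{n'}}\to\mathbb R^D$ have independent $\mathcal N(0,1/D)$ entries. The key is $v=\Gamma(1,0)$. Its watermarked version is $v(y)=\Gamma(1,n^{-2}\Phi(y))$. Set
$$H(\theta)=\sqrt k\;\chi\Big(\frac{\|y\|^2}{50n'}\Big)\,\chi\Big(\frac{\|x\|^2}k\Big)\,\chi\Big(\frac{N(y)}k\Big)\,\langle x,v(y)\rangle,$$
$$f_i(\theta)=\tfrac12\|\theta\|^2-\langle b_i,y\rangle-c_0\,\mathbf 1[i\in W]\,H(\theta),$$
where $c_0$ is a small absolute constant.

### E.2. Regularity and the Minimizer

Let $\mathcal G$ be the event that $0.9\le\|v\|\le1.1$ and $\|\Gamma(0,X)\|\le2$ for every unit product tensor $X$. By Chevet's inequality and Lemma B.2, the expected supremum of $\|\Gamma(0,X)\|$ over such $X$ is at most $1+Cn/\sqrt D$. Gaussian concentration then gives $\Pr(\mathcal G)\ge31/32$. Assume $\mathcal G$ in this subsection.

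Every partial derivative of $\Phi$ of order at most two in the coordinates $y_j$ is a sum of at most four product tensors of norm $O(1)$. Hence
$$\|v(y)-v\|\le2n^{-2},\qquad\|Dv(y)\|\le Cn^{-3/2},\qquad\|D^2v(y)\|\le C/n.$$
Also $\|\nabla N\|\le C\sqrt N$ and $\|\nabla^2N\|\le C$.

The function $H/k$ is the product of the three cutoffs and $\langle x,v(y)\rangle/\sqrt k$. Where all three cutoff arguments are at most $1$, each of these four factors has value $O(1)$, gradient $O(k^{-1/2})$ and Hessian $O(1/k)$. Elsewhere $H$ vanishes. So $\|\nabla H\|\le C\sqrt k$ and $\|\nabla^2H\|\le C$ everywhere.

For small $c_0$, every $f_i$ therefore has Hessian between $\frac23I$ and $\frac43I$. The heterogeneity and the gradients at the origin are at most $Cn/g$. We rescale with $a=c\zeta g/n$ and $a/\ell=3\mu/2$. The rescaled instance is admissible, with gap at most $\zeta^2/(2\mu)$. We continue in unscaled units.

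Put
$$y^*=\frac{4n}{n-|S|}\sum_{j\notin S'}e_j,\qquad x^*=c_0\,\frac{|U|}{n-|S|}\sqrt k\;v(y^*).$$
Near $(y^*,x^*)$, the vector $v(y)$ is constant, $N=m'\le k/2$, and all three cutoffs equal $1$. So this point is stationary for $f_{-S}$, and hence is its minimizer.

Let $\alpha_0=c_0u\sqrt k/(15n)$. Suppose that $|U|\ge u/2$ and the output has error at most $\alpha_0$. Since $\|v(y^*)\|\ge0.8$, strong convexity gives $\|\hat x-x^*\|\le\frac32\alpha_0\le\|x^*\|/4$. The unit vector $w=\hat x/\|\hat x\|$ then satisfies
$$\langle w,v\rangle\ge0.96\,\|v(y^*)\|-2n^{-2}\ge1/2.\tag{6}$$
Below we put $w=0$ if $\hat x=0$.

### E.3. The Test

Let $P_0$ be the orthogonal projection of $(\mathbb R^2)^{\otimes n'}$ that projects each factor $j\in S'$ onto $(1,0)$ and leaves the other factors unchanged. Put $P=I-P_0$. Call a matrix $X$ *marked* if $X=PXP$.

Put $r=12Kn^2$ and $\tau=1/(8n^2\sqrt r)$. Let $\mathcal T_S$ be the set of marked unit-norm matrices that are sums of at most $r$ product tensors. We apply Lemma B.1 with accuracy $\alpha_0$ and
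$$\mathcal E=\Big\{(y,x):\ x\ne0,\ \sup_{X\in\mathcal T_S}\langle x,\Gamma(0,X)\rangle\ge\tau\|x\|\Big\}.$$

### E.4. The Run on $\mathbf f$

Call a training probe *rich* if at most $k$ of its coordinates $y_j$ are at most $2$. Near any other probe we have $N>k$, so $H$ vanishes there.

At a rich probe, the answer depends on $\Gamma$ only through its values on
$$(1,n^{-2}\Phi(y)),\qquad(0,\partial_j\Phi(y)),\qquad(0,\partial_j\partial_l\Phi(y)).$$
Let $\mathcal L$ be the span of these vectors over all rich probes. The survivors' losses do not involve $\Gamma$.

Since $\operatorname{tr}\Phi\equiv1$, every $(t,X)\in\mathcal L$ satisfies $\operatorname{tr}X=t/n^2$. Moreover, $X$ is a sum of at most $4K(1+n+n^2)\le r$ product tensors, so its rank is at most $r$. Therefore
$$\|X\|\ge\frac{|\operatorname{tr}X|}{\sqrt r}=8\tau|t|\qquad\text{for all }(t,X)\in\mathcal L.\tag{7}$$

Training is independent of $S'$. By (5), except with probability $1/4$, every rich probe has $y_j>2$ for some $j\in S'$. Near such a probe, the $j$th factor of $\phi$ is $(0,1)$, so $\Phi$ and its derivatives are marked. On this event, $X$ is marked for every $(t,X)\in\mathcal L$.

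Now condition on the directions $e_j$, the request, the coins, and the adaptively revealed values of $\Gamma$ on $\mathcal L$. This fixes $w$. The restriction of $\Gamma$ to $\mathcal L^\perp$ retains its Gaussian law. To see this, orthonormalize the revealed directions in order and apply rotational invariance at each step.

Write $\Gamma^\top w=(t,X)+\varsigma$, with $(t,X)\in\mathcal L$ and $\varsigma\perp\mathcal L$. The pair $(t,X)$ is fixed by the conditioning. The inner product of $\varsigma$ with any fixed unit vector is a centered Gaussian of variance at most $1/D$. So, except with probability $1/32$, its inner products with $(1,0)$ and, if $X\neq0$, with $(0,X/\|X\|)$ are at most $\tau$ in absolute value.

Suppose that these events hold, together with $\mathcal G$ and $|U|\ge u/2$, and that the error is at most $\alpha_0$. By (6), $t\ge1/2-\tau\ge1/4$. By (7), $\|X\|\ge2\tau$. Then $X/\|X\|\in\mathcal T_S$ and
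$$\langle w,\Gamma(0,X/\|X\|)\rangle\ge\|X\|-\tau\ge\tau.$$
Thus $\hat\theta\in\mathcal E$. The excluded events have total probability at most $\frac14+\frac1{32}+\frac1{32}+\frac1{16}=\frac38$. This proves (i).

### E.5. The Run on $\mathbf f^S$

Condition on $S'$. Censor the instance by setting $y_j=0$ for $j\in S'$ inside $N$ and $\Phi$. The censored matrix satisfies $\Phi=P_0\Phi P_0$, so it is orthogonal to all marked matrices. Hence the censored run uses neither the directions $e_j$, $j\in S'$, nor the restriction of $\Gamma$ to marked matrices.

The true and censored answers agree at a training probe if $\|y\|^2>50n'$, or if $y_j<1$ for all $j\in S'$. They always agree after the request. Applying (2) to the censored run shows that the two runs differ with probability at most
$$2Km\,e^{-D/(200n)}\le e^{-\epsilon}/32.$$

In the censored run, $w$ is independent of the restriction of $\Gamma$ to marked matrices. By Lemma B.2 and Gaussian concentration, except with probability $e^{-\epsilon}/32$,
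$$\sup_{X\in\mathcal T_S}\langle w,\Gamma(0,X)\rangle\le\frac{Cn\sqrt r+\sqrt{2(\epsilon+\ln32)}}{\sqrt D}<\tau.$$
The last inequality uses $D\ge Cn^{10}K^2(1+\epsilon)$. This proves (ii).

Lemma B.1 now excludes accuracy $a\alpha_0$ for the rescaled instance. By (5),
$$a\alpha_0\ge c\,\zeta\,\frac un\cdot\frac{g\sqrt k}{n}\ge c\,\frac un\,\zeta\sqrt{\frac p{n(1-p)}}.\qquad∎$$

## F. Proof of Corollary 4.10

The lower bounds use $p=(4K)^{-1/m}$, which satisfies (1). For the upper bounds, run SCOUT with $\bar p=(4T/K)^{1/m}$. Then $\bar p^m\le1/4$, and training uses $\lceil3K/(4T)\rceil T\le K$ probes.

Since $T^{1/m}\le e$, the numbers $p$, $\bar p$ and $K^{-1/m}$ agree up to constant factors. Since $4T\le\sqrt K$, their logarithms also agree up to constant factors. Because $1-e^{-t}\asymp\min\{t,1\}$, the same holds for $1-p$, $1-\bar p$ and $1-K^{-1/m}$.

Finally, $p\ge4/n$ and $u\ge1$, so $\gamma=\zeta/n^2$ is at most a constant times either rate. Theorems 4.7–4.9 give the two claims. ∎
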